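\documentclass[11pt,oneside]{amsart}
\title{Generalisation of stochastic linear recurrent neural networks by a Gaussian shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{Cor}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{notation}[theo]{Notation}
\newtheorem{Prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Remp}{\widehat{R}_{(X,V)}}

\begin{document}

\begin{abstract}
We give a short proof of the generalisation error bound of Boutaib, Bartolomaeus, Nestler and Rauhut for path classification by stochastic linear recurrent neural networks. Once the inputs are placed on a sphere, the noise of the network acts exactly like a standard Gaussian perturbation of a weight vector. A translation of the Gaussian density and Jensen's inequality then reduce the bound to one exponential moment of the binomial distribution, which we estimate directly. No symmetrisation, contraction principle, bounded differences inequality or Rademacher complexity is used. The resulting bound has smaller constants than the original and holds for all values of the tunable parameters simultaneously.
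\end{abstract}

\maketitle

\section{Introduction}

A recurrent neural network (RNN) classifies a path by letting it drive a hidden state and reading a label off the final value of that state. In \cite{BBNR}, Boutaib, Bartolomaeus, Nestler and Rauhut study the case where the hidden state solves a linear stochastic differential equation. Their main theorem \cite[Theorem 3.8]{BBNR} says that, with high probability, the risk and the empirical risk on $m$ examples differ by $O(1/\sqrt m)$, uniformly over bounded pre-processing and read-out maps and with explicit constants.

Their proof, the only one we know of, has three layers. A general theorem, which rests on symmetrisation and the bounded differences inequality \cite{MRT}, bounds the uniform deviation by a Rademacher complexity. Talagrand's contraction principle \cite{LT} then removes the loss function. Finally, the Rademacher averages of the shift and of the processed paths are estimated. In this paper, we replace all three layers with the following observations.
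\begin{itemize}
\item The loss of a hypothesis is the probability that a half-space with random normal $\theta+g$ makes an error. Here $g$ is a standard Gaussian vector and only $\theta$ depends on the hypothesis.
\item The number of errors that one fixed half-space makes on the sample is binomial.
\item Replacing $g$ by $\theta+g$ costs $\|\theta\|^2/2$ in Jensen's inequality. A single random variable therefore controls every hypothesis, and there is no supremum to estimate.
\end{itemize}

Let us say where these ideas come from. The last two observations are the Gaussian case of McAllester's PAC-Bayesian method \cite{McA}; our use of Jensen's inequality is a special case of the Donsker--Varadhan change of measure. The exponential moment that we need is a standard sub-Gaussian estimate (\cite{Hoe} and \cite[Theorem 2.6]{Wai}), used for generalisation bounds in \cite{HD}. Gaussian perturbations of linear classifiers were analysed by Langford and Shawe-Taylor \cite{LS} and by Germain, Lacasse, Laviolette and Marchand \cite{GLLM}. The authors of \cite{BBNR} noticed this connection: remarks commented out in their arXiv source file quote a bound of \cite{GLLM} for a fixed pre-processing map and an identity covariance matrix. For PAC-Bayesian bounds on RNNs in the different setting of time-series prediction, see \cite{ELTWP}.

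Two things stand between those results and the theorem of \cite{BBNR}. First, the hidden state depends on the trained pre-processing map, so it cannot serve as a fixed feature vector. We move that map into the weight vector instead. Second, a Gaussian perturbation of the weights produces noise proportional to the norm of the input, whereas the noise of the network is the same for all inputs. A mismatch between the perturbed loss and the loss of interest is often paid for by a remainder, which leads to a factor $\log m$ in the margin bounds of \cite{BG} and back to Rademacher complexities in the work \cite{Nak} on the logistic loss. Here we remove the mismatch altogether with one extra coordinate that gives all inputs the same norm, a device borrowed from inner product search \cite{BFG,NS}. Our contribution is this exact representation of the network's loss and the short proof that it allows. None of the works cited is needed to check the argument.

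We recall the model in Section \ref{sec:setup}. In Section \ref{sec:bounds}, we establish the representation of the loss, prove the bound and deduce the learning guarantee for empirical risk minimisation.

\section{The learning setup}\label{sec:setup}

\subsection{The network and its hypotheses}
Fix $T>0$, a connectivity matrix $W\in\mathbb{R}^{n\times n}$ and a noise matrix $\Sigma\in\mathbb{R}^{n\times d}$, and put $W_0=W-I$. For a continuous path $x:[0,T]\to\mathbb{R}^r$ and a pre-processing map $u\in\mathbb{R}^{n\times r}$, the hidden state $y_u(\cdot,x)$ solves the stochastic differential equation (SDE)
\begin{equation}\label{eq:SDE}
\mathrm{d}y(t)=\bigl(W_0y(t)+ux(t)\bigr)\mathrm{d}t+\Sigma\,\mathrm{d}B(t),\qquad y(0)=0,
\end{equation}
where $B$ is a $d$-dimensional Brownian motion. Matrices carry the spectral norm, and $L^2$ stands for $L^2([0,T],\mathbb{R}^r)$.

\begin{notation}
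For $\omega\in\mathbb{R}^n$ and $b\in\mathbb{R}$, the hypothesis $H_{u,\omega,b}$ gives the path $x$ the random label
\[H_{u,\omega,b}(x)=\mathrm{sign}\bigl(\inner{y_u(T,x)}{\omega}+b\bigr),\]
where $\mathrm{sign}(0)=1$. For $\Theta,\Lambda>0$, we set
\[\mathcal{H}_{\Theta,\Lambda}=\{H_{u,\omega,b}:\;\|\omega\|_2=1,\ |b|\leq\Theta,\ \|u\|\leq\Lambda\}.\]
\end{notation}

\subsection{Loss and risk}
The loss of a hypothesis $H$ on a path $x$ with label $v\in\{-1,1\}$ is its error probability over the Brownian motion,
\[l(H(x),v)=\mathbb{P}_B\bigl(H(x)\neq v\bigr).\]
Fix $\rho>0$ and let $\mathcal{B}_\rho$ be the set of continuous paths with $\|x\|_{L^2}\leq\rho$. Throughout, $\mathcal{D}$ is an arbitrary Borel probability distribution on $\mathcal{B}_\rho\times\{-1,1\}$, and $(X,V)=\{(x_i,v_i)\}_{i=1}^m\sim\mathcal{D}^m$ is a sample of size $m\geq1$. The risk and the empirical risk are
\[R(H)=\mathbb{E}_{(x,v)\sim\mathcal{D}}\,l(H(x),v),\qquad
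\Remp(H)=\frac1m\sum_{i=1}^m l(H(x_i),v_i).\]

\section{Generalisation error bounds}\label{sec:bounds}

\subsection{Solution to the SDE}
Variation of constants in \eqref{eq:SDE} gives
\[y_u(T,x)=\int_0^Te^{W_0(T-s)}ux(s)\,\mathrm{d}s+\int_0^Te^{W_0(T-s)}\Sigma\,\mathrm{d}B(s).\]

\begin{notation}
We write $k_{u,\omega}(s)=u^\top e^{W_0^\top(T-s)}\omega\in\mathbb{R}^r$ and
\[A=\int_0^Te^{W_0(T-s)}\Sigma\Sigma^\top e^{W_0^\top(T-s)}\mathrm{d}s,\qquad
K=\left(\int_0^T\bigl\|e^{W_0(T-s)}\bigr\|^2\mathrm{d}s\right)^{1/2}.\]
\end{notation}

The stochastic integral above is a centred Gaussian vector with covariance matrix $A$, so that
\begin{equation}\label{eq:law}
\inner{y_u(T,x)}{\omega}+b\sim\mathcal{N}\bigl(\inner{k_{u,\omega}}{x}_{L^2}+b,\ \omega^\top A\omega\bigr).
\end{equation}

\subsection{The loss as the error of a random half-space}
Let $E\subset L^2$ be the linear span of all the functions $k_{u,\omega}$. It has finite dimension, because each coordinate of $k_{u,\omega}$ is a linear combination of the $n^2$ entries of $s\mapsto e^{W_0(T-s)}$. Let $P$ be the orthogonal projection of $L^2$ onto $E$, and let $g$ be a standard Gaussian vector in the Euclidean space $F=E\times\mathbb{R}^2$, independent of the sample.

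\begin{Prop}\label{prop:lift}
For $(x,v)\in\mathcal{B}_\rho\times\{-1,1\}$ and $H=H_{u,\omega,b}$ with $\sigma:=\sqrt{\omega^\top A\omega}>0$, define two vectors of $F$ by
\[z(x,v)=\frac{v}{\sqrt2}\left(\frac{Px}{\rho},\ 1,\ \sqrt{1-\frac{\|Px\|_{L^2}^2}{\rho^2}}\right),\qquad
\theta=\frac{\sqrt2}{\sigma}\bigl(\rho\,k_{u,\omega},\ b,\ 0\bigr).\]
Then
\[l(H(x),v)=\mathbb{P}_g\bigl(\inner{\theta+g}{z(x,v)}<0\bigr).\]
\end{Prop}

\begin{proof}
Since $\|Px\|_{L^2}\leq\rho$, the vector $z=z(x,v)$ is well defined, and $\|z\|=1$. Since $k_{u,\omega}\in E$, we have $\inner{\theta}{z}=v(\inner{k_{u,\omega}}{x}_{L^2}+b)/\sigma$. By \eqref{eq:law}, the random variables
\[\inner{\theta+g}{z}\qquad\textrm{and}\qquad\frac v\sigma\bigl(\inner{y_u(T,x)}{\omega}+b\bigr)\]
therefore both have the law $\mathcal{N}(\inner{\theta}{z},1)$. Outside the null event where it vanishes, the second is negative exactly when $H(x)\neq v$.
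\end{proof}

\subsection{Main result}
In our notation, \cite[Theorem 3.8]{BBNR} states\footnote{The radius $\rho$ is called $R$ there, and the terminal time in $K$ is printed as $t$ in the arXiv statement.} that if $A$ is positive definite with smallest eigenvalue $\lambda_{\min}(A)$, then for given $\Theta,\Lambda>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:BBNR}
\sup_{H\in\mathcal{H}_{\Theta,\Lambda}}\bigl|R(H)-\Remp(H)\bigr|
\leq\frac{4(\Theta+\Lambda\rho K)}{\sqrt{2\pi m\lambda_{\min}(A)}}+\frac{2+5\sqrt{\log(2/\delta)/2}}{\sqrt m}.
\end{equation}
The only concentration estimate that we need is the following classical one.

\begin{lemma}\label{lem:binomial}
If $S$ is binomial with parameters $m$ and $p$, then $\mathbb{E}\,e^{m(p-S/m)^2}\leq\sqrt2$.
\end{lemma}

\begin{proof}
The function $\psi(s)=\log(1-p+pe^s)-ps$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''(s)=q(1-q)\leq1/4$, where $q=pe^s/(1-p+pe^s)$. Hence $\mathbb{E}\,e^{s(S-mp)}=e^{m\psi(s)}\leq e^{ms^2/8}$ for all $s\in\mathbb{R}$. If $\gamma\sim\mathcal{N}(0,1)$ is independent of $S$, the identity $e^{a^2/2}=\mathbb{E}_\gamma\,e^{\gamma a}$ gives
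\[\mathbb{E}_S\,e^{(S-mp)^2/m}=\mathbb{E}_\gamma\mathbb{E}_S\,e^{\gamma\sqrt{2/m}\,(S-mp)}\leq\mathbb{E}_\gamma\,e^{\gamma^2/4}=\sqrt2.\qedhere\]
\end{proof}

\begin{theo}\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, every hypothesis $H=H_{u,\omega,b}$ with $\omega^\top A\omega>0$ satisfies
\begin{equation}\label{eq:all}
m\bigl(R(H)-\Remp(H)\bigr)^2\leq\frac{b^2+\rho^2\|k_{u,\omega}\|_{L^2}^2}{\omega^\top A\omega}+\log\frac2\delta.
\end{equation}
If $A$ is positive definite, then on the same event and for all $\Theta,\Lambda>0$,
\begin{equation}\label{eq:uniform}
\sup_{H\in\mathcal{H}_{\Theta,\Lambda}}\bigl|R(H)-\Remp(H)\bigr|
\leq\frac1{\sqrt m}\left(\frac{\Theta^2+\Lambda^2\rho^2K^2}{\lambda_{\min}(A)}+\log\frac2\delta\right)^{1/2},
\end{equation}
and in particular \eqref{eq:BBNR} holds.
\end{theo}

\begin{proof}
For $w\in F$, put
\[\Delta(w)=\mathbb{P}_{(x,v)\sim\mathcal{D}}\bigl(\inner{w}{z(x,v)}<0\bigr)-\frac1m\sum_{i=1}^m\mathbf{1}_{\inner{w}{z(x_i,v_i)}<0},
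\qquad\textrm{and let}\qquad Z=\mathbb{E}_g\,e^{m\Delta(g)^2}.\]
The function $\Delta$ is bounded and jointly measurable in $w$ and the sample, and $Z$ depends on the sample alone. For each fixed $w$, the sum of indicators is binomial, so Lemma \ref{lem:binomial} and Fubini's theorem give $\mathbb{E}Z\leq\sqrt2$. By Markov's inequality, $Z\leq2/\delta$ with probability at least $1-\delta$. Fix a sample for which this holds.

Let $H$ be any hypothesis with $\omega^\top A\omega>0$ and let $\theta$ be its vector from Proposition \ref{prop:lift}. That proposition and Fubini's theorem give
\[R(H)-\Remp(H)=\mathbb{E}_g\,\Delta(\theta+g).\]
The standard Gaussian density $\varphi$ on $F$ satisfies $\varphi(\theta+w)=\varphi(w)e^{-\inner{\theta}{w}-\|\theta\|^2/2}$. Translating by $\theta$ in the integral that defines $Z$, and then using Jensen's inequality twice along with $\mathbb{E}_g\inner{\theta}{g}=0$, we get
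\begin{align*}
\log\frac2\delta\geq\log Z
&=\log\mathbb{E}_g\exp\Bigl(m\Delta(\theta+g)^2-\inner{\theta}{g}-\tfrac12\|\theta\|^2\Bigr)\\
&\geq m\,\mathbb{E}_g\bigl[\Delta(\theta+g)^2\bigr]-\tfrac12\|\theta\|^2\\
&\geq m\bigl(R(H)-\Remp(H)\bigr)^2-\tfrac12\|\theta\|^2.
\end{align*}
This is \eqref{eq:all}, because $\frac12\|\theta\|^2=(b^2+\rho^2\|k_{u,\omega}\|_{L^2}^2)/(\omega^\top A\omega)$.

For $H\in\mathcal{H}_{\Theta,\Lambda}$, we have $|b|\leq\Theta$, $\|k_{u,\omega}\|_{L^2}\leq\|u\|K\|\omega\|_2\leq\Lambda K$ and $\omega^\top A\omega\geq\lambda_{\min}(A)$, which yields \eqref{eq:uniform}. The right-hand side of \eqref{eq:uniform} is at most
\[\frac{\Theta+\Lambda\rho K}{\sqrt{m\lambda_{\min}(A)}}+\sqrt{\frac{\log(2/\delta)}{m}}.\]
As $4/\sqrt{2\pi}>1$ and $5/\sqrt2>1$, the bound \eqref{eq:BBNR} follows.
\end{proof}

\begin{rem}
The estimate $\psi(s)\leq s^2/8$ in Lemma \ref{lem:binomial} is the Bernoulli case of Hoeffding's lemma \cite{Hoe}. The Rademacher route needs that lemma as well, as the first step towards the bounded differences inequality. It then goes on to a martingale decomposition, a second sample with random signs and the contraction principle, none of which appears above.
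\end{rem}

\begin{rem}
The event $\{Z\leq2/\delta\}$ involves neither $\Theta$ nor $\Lambda$, so both may be chosen after seeing the sample. This covers the choice made in the experiments of \cite[Section 5]{BBNR}, where $b$ is trained without constraint and $\Theta$ is read off afterwards. Note also that \eqref{eq:all} allows a singular matrix $A$, provided that $\omega\notin\mathrm{Ker}(A)$.
\end{rem}

The agnostic PAC learnability of \cite[Corollary 3.10]{BBNR} follows by the usual argument, with a smaller sample size.

\begin{Cor}
Assume that $A$ is positive definite. Let $\Theta,\Lambda>0$ and $\varepsilon,\delta\in(0,1)$, and suppose that
\[m\geq\frac4{\varepsilon^2}\left(\frac{\Theta^2+\Lambda^2\rho^2K^2}{\lambda_{\min}(A)}+\log\frac2\delta\right).\]
Then, with probability at least $1-\delta$, every minimiser $H^{\mathrm{ERM}}$ of $\Remp$ over $\mathcal{H}_{\Theta,\Lambda}$ satisfies
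\[R(H^{\mathrm{ERM}})\leq\inf_{H\in\mathcal{H}_{\Theta,\Lambda}}R(H)+\varepsilon.\]
\end{Cor}

\begin{proof}
The right-hand side of \eqref{eq:uniform} is at most $\varepsilon/2$. On the event of Theorem \ref{thm:main}, we thus have, for every $H\in\mathcal{H}_{\Theta,\Lambda}$,
\[R(H^{\mathrm{ERM}})\leq\Remp(H^{\mathrm{ERM}})+\frac\varepsilon2\leq\Remp(H)+\frac\varepsilon2\leq R(H)+\varepsilon.\qedhere\]
\end{proof}

\end{document}
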